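# The Exact Cost of Self-Directed Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-directed learner receives a pool of unlabeled points and predicts their labels in an order of its own choice. For halfspaces and $n$ random points on the sphere in $\mathbb R^d$, predicting points of large margin first is known to give $O(d\log\log n)$ mistakes. This leaves open what the best order achieves, and whether the margin is the right score to sort by. We answer both questions, up to an additive constant, in every fixed dimension $d\ge3$. The optimal expected number of mistakes is $\log_{\rho}\ln n+O(1)$, where $\rho$ is an explicit algebraic number, equal to $3$ for $d=3$ and to $(\sqrt{41}-3)/2$ for $d=4$. It is attained by sorting according to a quadratic score. We also determine the optimal number of mistakes for learners that always choose the point of largest margin. Its leading term is strictly larger in every dimension, and twice as large when $d=3$.

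## 1 Introduction

Many learning algorithms are free to decide in which order to process their data. A common recommendation, known as curriculum learning (Bengio et al., 2009), is to start with the easy examples. When no teacher is available to rank the examples, the learner can rank them by its current hypothesis, as in self-paced learning (Kumar et al., 2010). For a linear classifier and unlabeled data, this suggests starting with the points of largest margin.

The self-directed model of Goldman and Sloan (1994) measures the value of such a policy. The learner sees a pool of unlabeled points. It repeatedly picks a point, predicts its label and is told the truth, until the pool is exhausted. Its cost is the number of wrong predictions.

Diakonikolas et al. (2023) studied this model for homogeneous halfspaces and $n$ uniform points on the sphere in $\mathbb R^d$. They showed that a random order costs $\Omega(d\log n)$ mistakes, while an algorithm that prefers large margins makes $O(d\log\log n)$. The lower bound available to them for self-directed learners was $\Omega(d)$, and we know of no published lower bound for random pools that grows with $n$.

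In this paper we determine the optimal cost in every fixed dimension $d\ge3$. Let $\rho_d$ be the unique positive solution of

$$\sum_{k=1}^{d-2}(d-k)\left(\frac{\rho}{2}\right)^k=d. \tag{1}$$

We prove that the minimax expected number of mistakes is

$$\frac{\ln\ln n}{\ln\rho_d}+O(1),$$

where the error term does not depend on $n$. The same formula holds for every data distribution whose density on the sphere is bounded above and below.

We then consider learners that always choose the point of largest margin, and that may change their hypothesis arbitrarily after each mistake. Their optimal cost has the same form, with $\rho_d$ replaced by a smaller number:

$$\sigma_3=\sqrt3,\qquad \sigma_d=\frac{d}{d-1}\quad(d\ge4).$$

The resulting coefficients of $\ln\ln n$ are as follows.

| | $d=3$ | $d=4$ | $d=5$ | large $d$ |
|---|---|---|---|---|
| Best order | 0.91 | 1.88 | 2.92 | $d-\frac32+O(1/d)$ |
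| Largest margin first | 1.82 | 3.48 | 4.48 | $d-\frac12+O(1/d)$ |

The gap has a geometric explanation. After a mistake, the set of consistent hypotheses is much longer in some directions than in others. Sorting by margin peels this set along spheres, whatever its shape. The optimal learner peels it along paraboloids fitted to its widths. The logarithms of the widths then follow a linear recursion, and (1) is its eigenvalue equation. For the lower bound we show that, under any order, a body of comparable curvature can be rolled up to a typical target from the unpeeled side.

**Related Work.** Ben-David et al. (1995, 1997) compared self-directed learning with other mistake-bound models, and Devulapalli and Hanneke (2024) characterized its worst-case cost by a combinatorial dimension. The model has been extended to regression (Kontonis et al., 2023) and to partial feedback (Devale et al., 2026).

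The closest work is that of Diakonikolas et al. (2023). From it we take the use of a fresh batch for each mistake, and the observation that the first mistake in a sorted list is an extreme, and therefore informative, example. Section 4.1 also uses the projection step that they adopt from Dunagan and Vempala (2004). Their algorithm sorts by margin within random batches, whereas the learners of Section 4 sort the whole remaining pool.

Our geometric tools also have precedents. The sizes of the caps that arise are familiar from random polytopes (Bárány and Larman, 1988). Lemma 3.3 is an analogue, for sequences of cuts, of the estimate on the rolling function of a convex body in Schütt and Werner (1990). Tracking the size of a version space in all dimensions at once is central to the work of Paes Leme and Schneider (2018) on contextual search.

Section 2 defines the model and collects elementary facts. Section 3 treats unrestricted learners, and Section 4 treats learners that sort by margin.

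## 2 Notations and Definitions

Fix $d\ge3$ and $\kappa\ge1$, and let $m=d-1$. Let $\mathcal D$ be a distribution on $S^{d-1}$ whose density with respect to the uniform distribution lies in $[1/\kappa,\kappa]$. A target $w\in S^{d-1}$ is fixed, and a pool of $n\ge3$ points is drawn independently from $\mathcal D$. The label of $x$ is $\operatorname{sign}(w\cdot x)$. Let $M$ be the number of mistakes of a possibly randomized self-directed learner, and define

$$M^*(n)=\inf_{\text{learner}}\ \sup_w\ \mathbb E[M].$$

A *phase* starts at the beginning or after a mistake. It ends with the next mistake or when the pool is exhausted. The *version space* is the set of hypotheses consistent with the labels seen so far.

A learner is *margin-ordered* if it selects a unit vector $v$ at the start of each phase, in any way, and throughout the phase predicts $\operatorname{sign}(v\cdot x)$ on an unlabeled point maximizing $|v\cdot x|$. Let $M^{\rm mar}(n)$ be the infimum above restricted to such learners.

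The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $d$ and $\kappa$. A quantity is *large* if it exceeds a suitable such constant. We may assume that $n$ is large. With a large parameter $L$ we always associate

$$\varepsilon=e^{-\sqrt L},\qquad h=e^L/n,\qquad H=h/\varepsilon .$$

Thus $1/\varepsilon$ grows faster than any power of $L$, and more slowly than any positive power of $e^L$.

**Parameter space.** A vector $\theta\in\mathbb R^m$ represents the hypothesis $w=(\theta,1)/\|(\theta,1)\|$. The map $\theta\mapsto w$ is 1-Lipschitz. A point $x=(x',x_d)$ corresponds to the hyperplane $\{\theta:\xi\cdot\theta=b\}$, where $\xi=x'/\|x'\|$ and $b=-x_d/\|x'\|$. Its label tells on which side of the hyperplane the target lies. The density of $(\xi,b)$ on $S^{m-1}\times\mathbb R$ is $\Theta((1+b^2)^{-d/2})$.

The distance of this hyperplane from $\theta$ is denoted by

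$$\Lambda=\|(\theta,1)\|\,|w\cdot x|/\|x'\|\ \ge\ |w\cdot x|.$$

For $\theta\in\Omega=[-1,1]^m$ we have

$$\Lambda\le1\ \text{ or }\ |w\cdot x|\le\tfrac1{2\sqrt d}\quad\Longrightarrow\quad \|x'\|\ge c\ \text{ and }\ \Lambda\le C|w\cdot x|, \tag{2}$$

because either assumption gives $|x_d|\le C\|x'\|+1/2$.

**Boxes.** A *shape* is a vector $\gamma_1\ge\dots\ge\gamma_m\ge1$. Given a shape, a *box of level $L$* is a rectangular box, in any position and orientation, with half-widths

$$a_i=a_i(L)=e^{\gamma_iL}/n .$$

Raising the level by $t\ge 0$ multiplies each half-width by at least $e^t$. We write $V_k$ for the span of the first $k$ axes of the box. A set is *$L$-wide* if it contains a box of level $L$.

If a convex body $K$ contains a translate of an origin-symmetric convex body $Q^0$, then for $0<\eta<1$,

$$\operatorname{vol}\{z:z+\eta Q^0\subseteq K\}\ \ge\ (1-m\eta)\operatorname{vol}K, \tag{3}$$

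since the set on the left contains a translate of $(1-\eta)K$.

**Lemma 2.1.** *Fix constants $\lambda>1$ and $B\in\mathbb R$, and a sufficiently large constant $L_*$. Let $L_0\ge L_*$ and $L_{j+1}=L_j/\lambda+B\sqrt{L_j}$. Let $J$ be the first index with $L_J<L_*$. Then*

$$\frac1{2\lambda}\le\frac{L_{j+1}}{L_j}\le\frac1{\sqrt\lambda}\quad(j<J),\qquad L_j=\Theta(\lambda^{J-j})\quad(j\le J).$$

*In particular, $J=\log_\lambda L_0+O(1)$.*

*Proof.* The ratio equals $\lambda^{-1}(1+\lambda B/\sqrt{L_j})$, which gives the first claim. Consequently $\sum_{j<J}L_j^{-1/2}=O(1)$, so any product of distinct factors $1+\lambda B/\sqrt{L_j}$ is $\Theta(1)$. Also $L_J=\Theta(1)$. ∎

The next lemma is used to start and to finish both of our algorithms.

**Lemma 2.2.**

*(a) From the first half of the unlabeled pool one can determine a set $I$ of expected size $O(1)$ with the following property. Either $I$ is the whole pool, or it lies in the first half and its labels leave a version space of diameter at most $1/2$.*

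*(b) Let $N(r)$ be the number of pool points with $|w\cdot x|\le r$, where $r\ge1/n$. Hypotheses within distance $r$ of $w$ can err only on these points. For every event $F$,*

$$\mathbb E[N(r)\mathbf 1_F]\le Cnr\sqrt{\Pr(F)} .$$

*Proof.* (a) Two unit vectors at distance more than $1/2$ disagree on a set of probability at least $c$, and such sets form a class of finite VC dimension. By the epsilon-net theorem (Haussler and Welzl, 1987), a sample of some constant size $n_0$ meets all of them with probability at least $1/2$. Split the first half of the pool into blocks of size $n_0$. Let $I$ consist of the blocks up to the first one that meets all these sets, or of the whole pool if there is none. Then $\mathbb E|I|\le2n_0+n2^{-\lfloor n/(2n_0)\rfloor}$.

(b) If $v$ errs on $x$, then $|w\cdot x|\le\|v-w\|$. The variable $N(r)$ is binomial with mean at most $Cnr$, so the inequality follows from Cauchy–Schwarz. ∎

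## 3 Unrestricted Ordering

Write $\rho=\rho_d$. In this section we use the shape

$$\gamma_m=\rho,\qquad \gamma_i=\frac\rho2(1+\gamma_{i+1})\quad(1\le i<m). \tag{4}$$

**Lemma 3.1.** *We have $\frac d{d-1}<\rho\le\frac d{d-2}$ and $\gamma_1>\dots>\gamma_m>1$. Moreover,*

$$a_{k-1}(L/\rho)=\sqrt{h\,a_k(L)}\quad(2\le k\le m),\qquad a_m(L/\rho)=h, \tag{5}$$

$$nh\prod_{k=2}^m\sqrt{h/a_k(L)}=1. \tag{6}$$

*Proof.* With $z=\rho/2$, induction gives $\gamma_{m-j}=2z^{j+1}+\sum_{k=1}^jz^k$. Summing over $0\le j\le m-2$ shows that the left side of (1) equals $\sum_{k=2}^m\gamma_k$. This sum is increasing in $\rho$.

If $\rho$ is replaced by $d/(d-1)$, the recursion (4) stays below its fixed point $d/(d-2)$. The sum of the $d-2$ terms is then less than $d$. Hence $\rho>d/(d-1)$.

Now $\gamma_{m-1}-\gamma_m=\rho(\rho-1)/2>0$, and each further difference is $\rho/2$ times the preceding one. This proves monotonicity, and with it $(d-2)\rho\le d$. Identity (5) restates (4). The logarithm of the left side of (6) is $\frac L2(d-\sum_{k\ge2}\gamma_k)=0$. ∎

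### 3.1 One mistake can divide the level by $\rho$

Here we construct a learner that keeps a box around the target and divides its level by almost $\rho$ with each mistake.

Let $\bar\theta$ be the parameter of the target, and let $Q$ be a box of level $L$. Use coordinates aligned with $Q$ and centered at its center. Almost surely, the hyperplane of a random point is the zero set of a function

$$\ell(\theta)=\theta_1+\sum_{i=2}^mu_i\theta_i-p .$$

Predicting the label amounts to predicting the sign of $\ell(\bar\theta)$. Define the *score* of the point by

$$s=p-\frac12\sum_{i=2}^ma_iu_i^2 .$$

Expanding the squares gives the identity

$$\ell(\theta)+G(\theta,u)=q(\theta)-s, \tag{7}$$

where

$$q(\theta)=\theta_1+\sum_{i=2}^m\frac{\theta_i^2}{2a_i},\qquad G(\theta,u)=\sum_{i=2}^m\frac{(\theta_i-a_iu_i)^2}{2a_i}.$$

Thus the hyperplane is tangent to the paraboloid $\{q=s\}$.

A *sweep* of a batch of points considers those with $\|u\|_\infty\le2$, in order of decreasing score. It predicts $\ell(\bar\theta)<0$ for each of them and stops at the first mistake.

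**Lemma 3.2.** *Let $L$ be large, with $a_m(L)\le1$. Suppose that $\bar\theta\in Q$, and that $\|\bar\theta\|\le1$ before recentering. Sweep a fresh batch of $\lceil n/L\rceil$ points. Except with probability $e^{-L^2}$, the sweep makes a mistake, and the mistaken point determines a box of level $L/\rho+2\sqrt L$ that contains $\bar\theta$.*

*Proof.* Call a point a *witness* if

$$G(\bar\theta,u)\le H/2\qquad\text{and}\qquad H/2<q(\bar\theta)-s<H .$$

Since $H\le a_m$, a witness satisfies $|u_i|\le|\bar\theta_i|/a_i+\sqrt{H/a_i}\le2$. By (7), it also satisfies $0<\ell(\bar\theta)<H\le1$. It is therefore on the list of the sweep, and the prediction for it is wrong.

Before recentering, $(u,p)$ has density $\Theta((1+\|u\|^2+p^2)^{-d/2})$, and the witnesses lie in a bounded region. Recentering shifts $p$ by a function of $u$, which preserves volume. Hence a random point is a witness with probability at least

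$$cH\prod_{i=2}^m\sqrt{H/a_i}=c\,\varepsilon^{-d/2}/n,$$

by (6). The batch contains no witness with probability at most $\exp(-c\varepsilon^{-d/2}/L)\le e^{-L^2}$.

Suppose that it contains a witness. The first mistake then occurs at a point with $s>q(\bar\theta)-H$. For this point, both terms on the left of (7) are nonnegative at $\bar\theta$. Therefore

$$|\bar\theta_i-a_iu_i|\le\sqrt{2Ha_i}\quad(2\le i\le m),\qquad |\ell(\bar\theta)|\le H .$$

These inequalities define a parallelepiped known to the learner. It is an affine image of the box with nonincreasing half-widths

$$(\hat a_1,\dots,\hat a_m)=(\sqrt{2Ha_2},\dots,\sqrt{2Ha_m},H).$$

The linear part of the map has norm at most $C$, because $\|u\|_\infty\le2$. Factor it as an orthogonal matrix times an upper triangular matrix. The $i$-th output of the triangular factor involves only inputs $i,\dots,m$, so on this box its absolute value is at most $C\hat a_i$.

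The parallelepiped thus lies in a rotated box with half-widths $C\hat a_i$. By (5), $C\hat a_i\le\varepsilon^{-2}a_i(L/\rho)\le a_i(L/\rho+2\sqrt L)$. ∎

**Theorem 3.1.** $M^*(n)\le\log_{\rho}\ln n+O(1)$.

*Proof.* The learner first labels the set $I$ of Lemma 2.2, at expected cost $O(1)$. If points remain, it rotates the coordinates so that a consistent hypothesis has parameter $0$. Then $\|\bar\theta\|\le1$.

Let $L_0=(\ln n)/\rho$. A box $Q_0$ of level $L_0$ centered at the origin has smallest half-width $1$, so it contains $\bar\theta$. Define $L_j$ and $J$ by Lemma 2.1 with $\lambda=\rho$ and $B=2$. For large $L_*$, the second half of the pool contains disjoint batches of sizes $\lceil n/L_j\rceil$, $j<J$.

At stage $j$, the learner sweeps batch $j$ using $Q_j$ and computes a box $Q_{j+1}$ of level $L_{j+1}$ as in Lemma 3.2. If there is no mistake, or if the computed box misses $Q_j$, it takes instead a box of level $L_{j+1}$ concentric with $Q_j$. These stages cost at most $J=\log_\rho\ln n+O(1)$ mistakes. Finally, it labels all remaining points using the center of $Q_J$.

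Consecutive boxes intersect. So if $\bar\theta\in Q_j$, the final hypothesis is within distance

$$\sum_{i=j}^J\operatorname{diam}Q_i\le Ce^{\gamma_1L_j}/n$$

of the target. Either $\bar\theta\in Q_J$, or $\bar\theta\in Q_j\setminus Q_{j+1}$ for some $j<J$. For a given $j$ the latter event has probability at most $e^{-L_j^2}$, since batch $j$ is independent of $Q_j$ and of the coordinates. By Lemma 2.2(b), the expected cost of the final step is at most

$$Ce^{\gamma_1L_J}+C\sum_{j<J}e^{\gamma_1L_j-L_j^2/2}=O(1).\qquad∎$$

### 3.2 No order divides the level faster

We now show that, for any learner, a phase that starts with an $L$-wide version space usually ends with one that is almost $(L/\rho)$-wide.

Draw the target parameter $\theta$ uniformly from $\Omega$, independently of the pool. By conditioning on its random bits, we may assume that the learner is deterministic. Let $K_j$ be the closed version space within $\Omega$ after $j$ phases, where phases after the end of the pool are empty.

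For a fixed pool, the possible sets $K_j$ are convex polytopes that partition $\Omega$ up to a null set. Hence, given the pool and $K_j=K$, the target is uniform in $K$. The next phase follows a fixed list of predictions

$$\xi_t\cdot\theta\le b_t,\qquad t=1,\dots,T,$$

until one of them fails. Here each hyperplane is oriented according to the prediction. A hyperplane is *queried at $\theta$* if the phase reaches it when the target is $\theta$. The queried hyperplanes form a prefix of the list, which includes the mistaken one if there is one.

The first lemma shows that the queried hyperplanes near a typical target are almost parallel.

**Lemma 3.3.** *Let $L$ be large and let $K$ be $L$-wide. Put $r_k=\varepsilon a_k$. For all $\theta\in K$ outside a set of volume at most $m^2\varepsilon\operatorname{vol}K$, there are orthonormal vectors $f_2,\dots,f_m$ with the following property. Every facet hyperplane of $K$, and every hyperplane queried at $\theta$, satisfies*

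$$\sqrt{\eta r_k}\,|\xi\cdot f_k|\le\Lambda+\eta\qquad(2\le k\le m,\ \ 0<\eta\le r_m). \tag{8}$$

*Proof.* Let $Q^0$ be the box contained in $K$, translated to the origin. Let $U_k$ be the unit ball of $V_k$, and form the Minkowski sum

$$\Gamma=r_2U_2+\dots+r_mU_m\subseteq m\varepsilon Q^0 .$$

By (3), the set $K'=\{z:z+\Gamma\subseteq K\}$ has volume at least $(1-m^2\varepsilon)\operatorname{vol}K$. We construct a volume-preserving injection from $K'$ to targets with the required property.

Suppose that some prediction fails somewhere on $z+\Gamma$, and let $t$ be the first such prediction. Let $g_k$ be the normalized projection of $\xi_t$ on $V_k$, or $0$ if that projection vanishes. Map $z$ to

$$\theta=z+\sum_{k=2}^mr_kg_k .$$

This point maximizes the inner product with $\xi_t$ over $z+\Gamma$. So when the target is $\theta$, the first mistake is at step $t$.

Since $\dim(V_k\cap\xi_t^\perp)\ge k-1$, we can successively choose orthonormal vectors $f_k\in V_k\cap\xi_t^\perp$. Then (8) holds for hyperplane $t$. Also $f_k\perp g_k$ and $(r_k-\eta)^2+\eta r_k\le r_k^2$, so

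$$\theta-\eta g_k\pm\sqrt{\eta r_k}\,f_k\ \in\ z+\Gamma .$$

Each facet hyperplane of $K$, and each hyperplane before $t$, has all of $z+\Gamma$ on the same side as $\theta$. Applying this to the two displayed points gives (8).

If no prediction fails on $z+\Gamma$, map $z$ to $\theta=z$, and let $f_k$ be the $k$-th axis of the box. Then $\theta\pm r_kf_k\in z+\Gamma$, so $r_k|\xi\cdot f_k|\le\Lambda$. This again gives (8).

The map is a translation for each value of $t$, and also in the last case. The images of these cases are disjoint, because they lead to different outcomes of the phase. The map is therefore injective and preserves volume. ∎

The second lemma shows that a random pool has few almost parallel hyperplanes near the target. It holds for all orientations at once, so it is unaffected by the learner's knowledge of the pool.

**Lemma 3.4.** *Fix a constant $A$ and let $L$ be large. Let $\Delta>0$ and $\beta_2,\dots,\beta_m\in[e^{-AL},\frac1{4m}]$ satisfy $n\Delta\prod_k\beta_k\le A\varepsilon$. For fixed $\theta$, the following holds except with probability $\varepsilon$. For all orthonormal $f_2,\dots,f_m$, at most $L$ pool points satisfy*

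$$\Lambda\le\Delta\qquad\text{and}\qquad|\xi\cdot f_k|\le\beta_k\quad(2\le k\le m).$$

*Proof.* First fix the vectors $f_k$ and replace each $\beta_k$ by $2\beta_k$. The remaining coordinate of $\xi$ then has absolute value at least $1/2$, so the allowed normals have spherical measure at most $C\prod_k\beta_k$. A random point satisfies the conditions with probability at most $C\Delta\prod_k\beta_k\le C\varepsilon/n$. More than $L$ points do so with probability at most $(C\varepsilon)^L$.

The orthonormal systems have a net of size $e^{CL}$ with accuracy $e^{-AL}$ in each vector. A point that satisfies the original conditions for some system satisfies the doubled conditions for the nearby system in the net. The failure probability is thus at most $e^{CL}(C\varepsilon)^L\le\varepsilon$. ∎

The third lemma shows that if few queried hyperplanes are near the target, then usually none is very near.

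**Lemma 3.5.** *Suppose that $K$ contains a ball of radius $\Delta$, and let $\delta\le\Delta/2$. Let $Z$ be the set of $\theta\in K$ such that, among the hyperplanes queried at $\theta$, at most $L$ are within distance $\Delta$ and at least one is within distance $\delta$. Then*

$$\operatorname{vol}Z\le CL\,(\delta/\Delta)\operatorname{vol}K .$$

*Proof.* Tile $\mathbb R^m$ by cubes of diameter $\Delta/2$. In a cube that meets $Z$, choose $\theta_0\in Z$ with the longest queried prefix. Any $\theta\in Z$ in this cube is within $\delta$ of a hyperplane queried at $\theta$. That hyperplane is also queried at $\theta_0$, and it is within $\Delta$ of $\theta_0$.

Hence the part of $Z$ in the cube is covered by at most $L$ slabs of width $2\delta$. They occupy a fraction at most $CL\delta/\Delta$ of the cube. The cubes that meet $K$ lie in its $\Delta$-neighborhood, which is contained in a translate of $2K$. ∎

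**Lemma 3.6.** *For every learner, every $j$, and every large $L$ with $a_1(L)\le1/2$,*

$$\Pr\Big(K_j\text{ is $L$-wide and }K_{j+1}\text{ is not $(L/\lambda-B\sqrt L)$-wide}\Big)\le\sqrt\varepsilon, \tag{9}$$

*where $\lambda=\rho$ and $B=3$.*

*Proof.* Put

$$\Delta=\varepsilon h,\qquad\delta=\varepsilon^2h,\qquad\beta_k=2\sqrt{h/a_k}.$$

By (6), $n\Delta\prod_k\beta_k=2^{m-1}\varepsilon$, so Lemma 3.4 applies. We discard its exceptional event. Suppose that $K=K_j$ is $L$-wide, and discard also the exceptional targets of Lemma 3.3.

Taking $\eta=\Delta$ in (8) shows that every queried hyperplane within $\Delta$ of $\theta$ satisfies $|\xi\cdot f_k|\le\beta_k$ for all $k$. There are therefore at most $L$ such hyperplanes. By Lemma 3.5, after discarding further probability $CL\varepsilon$, all queried hyperplanes have $\Lambda\ge\delta$. By (3), after discarding probability $m\varepsilon$, the same holds for the facet hyperplanes of $K$. The total discarded probability is at most $\sqrt\varepsilon$.

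Now take $\eta=\delta$ in (8). Every hyperplane defining $K_{j+1}$ satisfies $\sqrt{\delta r_k}\,|\xi\cdot f_k|\le2\Lambda$. Complete $f_2,\dots,f_m$ to an orthonormal basis by a vector $f_1$. Then $K_{j+1}$ contains the points

$$\theta\pm\tfrac12\sqrt{\delta r_k}\,f_k\quad(2\le k\le m),\qquad\theta\pm\delta f_1 .$$

Their convex hull contains a box whose half-widths are these lengths divided by $m$. The half-widths are at least $\varepsilon^3\sqrt{ha_k}$ and $\varepsilon^3h$, respectively. By (5), this box contains a box of level $L/\rho-3\sqrt L$. ∎

It remains to iterate (9). We do so for an arbitrary shape, in order to reuse the argument in Section 4.

**Lemma 3.7.** *Fix a shape and constants $\lambda>1$ and $B>0$. Suppose that a learner satisfies (9) for all $j$ and all large $L$ with $a_1(L)\le1/2$. Then*

$$\Pr\big(M<\log_\lambda\ln n-t\big)\le C\exp(-c\lambda^{t/2})\qquad(t\ge0),$$

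*and consequently $\mathbb E[M]\ge\log_\lambda\ln n-O(1)$.*

*Proof.* Let $L_0=\ln(n/2)/\gamma_1$ and $L_{j+1}=L_j/\lambda-B\sqrt{L_j}$, with $J$ as in Lemma 2.1. The set $K_0=\Omega$ is $L_0$-wide. For $j\le J$, (9) gives

$$\Pr(K_j\text{ is not $L_j$-wide})\le\sum_{i<j}e^{-\sqrt{L_i}/2}.$$

If $M<j$, then $K_j$ is the cell containing $\theta$ in the partition of $\Omega$ by all $n$ hyperplanes. Given the pool and this cell, $\theta$ is uniform in it. If the cell is $L_j$-wide, then by (3), with conditional probability at least $1/2$ no hyperplane is closer to $\theta$ than $e^{L_j}/(2mn)$. Since $\theta$ is independent of the pool, the latter event has probability at most $\exp(-ce^{L_j})$. So the cell is $L_j$-wide with probability at most $2\exp(-ce^{L_j})$.

Adding the two bounds and using $L_i=\Theta(\lambda^{J-i})$ gives

$$\Pr(M<j)\le C\exp(-c\lambda^{(J-j)/2}).$$

As $J=\log_\lambda\ln n+O(1)$, the tail bound follows. Integrating it bounds the expectation. ∎

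**Theorem 3.2.** *For every $d\ge3$,*

$$M^*(n)=\frac{\ln\ln n}{\ln\rho_d}+O(1).$$

*Proof.* Lemmas 3.6 and 3.7 bound from below the cost of every learner averaged over $\theta\in\Omega$, and hence its cost on some fixed target. Theorem 3.1 gives the matching upper bound. ∎

**Corollary 3.1.** *If the target is uniform on the sphere, every learner satisfies*

$$\Pr(M<\log_\rho\ln n-t)\le C\exp(-c\rho^{t/2})\qquad(t\ge0).$$

*Proof.* The sphere is covered by $2d$ rotated copies of the image of $\Omega$. On each of them the uniform distribution has bounded density in $\theta$, and rotations preserve our assumption on $\mathcal D$. ∎

## 4 Ordering by Margin

In this section we write

$$\sigma=\sigma_d,\qquad\omega=\frac d{d-2},\qquad R=e^{\omega L}/n .$$

The counterpart of (6) is

$$nh\,(h/R)^{(d-2)/2}=1. \tag{10}$$

Both bounds rest on the existence of a misclassified point of nearly maximal margin.

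**Lemma 4.1.** *Fix $w$, and let $L$ be large with $R\le1/2$. Except with probability $e^{-L^2}$, the following holds. For every orthonormal pair $(w',\nu)$ with $\|w'-w\|\le R$, the pool contains a point $x_0$ with*

$$-H\le w'\cdot x_0<0,\qquad\|x_0-\nu\|^2\le H/R .$$

*In particular, if $v=(\cos\varphi)w'+S\nu$ with $S=\sin\varphi\ge0$, then*

$$v\cdot x_0\ge S\Big(1-\frac H{2R}\Big)-H. \tag{11}$$

*Proof.* Let $\beta=\sqrt{H/R}$. The pairs in question have a net of size $e^{CL}$, with accuracy $H/4$ in $w'$ and $\beta/2$ in $\nu$. It suffices to find, for each pair in the net, a point with

$$-3H/4\le w'\cdot x\le-H/2,\qquad\|x-\nu\|\le\beta/2 .$$

Since $H\le\beta/10$, a random point satisfies these conditions with probability at least $cH\beta^{d-2}$, which equals $c\varepsilon^{-d/2}/n$ by (10). The failure probability is at most $e^{CL}\exp(-c\varepsilon^{-d/2})\le e^{-L^2}$. Inequality (11) follows from $\nu\cdot x_0\ge1-H/(2R)$. ∎

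### 4.1 A consistent hypothesis divides the level by $\sigma$

We first show that, after a short initial stage, any rule that selects $v$ from the version space attains the rate $\sigma$. In this subsection version spaces are subsets of the sphere, defined by strict inequalities. They are connected.

**Lemma 4.2.** *Assume the conclusion of Lemma 4.1. Suppose that the version space has diameter at most $R$, and that a margin-ordered learner starts each phase with $v$ in the version space. After one mistake the diameter is at most $C\sqrt{HR}$. If $d=3$, then after two mistakes it is at most $CH$.*

*Proof.* Let $x$ be the mistaken point and $W'$ the new version space. Replacing $x$ by $-x$ if needed, assume that $\mu=v\cdot x\ge0$ and that $w'\cdot x<0$ for all $w'\in W'$.

For $w'\in W'$, write $v=(\cos\varphi)w'+S\nu$ as in Lemma 4.1. Then $S\le R$ and $\cos\varphi\ge1/2$, and (11) gives $v\cdot x_0\ge S-2H$. If $S>2H$, then $v$ and $w'$ disagree on $x_0$. They agree on every point labeled before $x$, so $x_0$ was available when $x$ was chosen. Hence $\mu\ge S-2H$. This inequality is trivial if $S\le2H$.

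Combining it with $\mu=(\cos\varphi)\,w'\cdot x+S\,\nu\cdot x$ gives

$$\mu\le S\,\nu\cdot x\le S\le\mu+2H,\qquad|w'\cdot x|\le4H. \tag{12}$$

Consequently

$$\|(v-\mu x)-(\cos\varphi)w'\|^2=\|S\nu-\mu x\|^2\le S^2-\mu^2\le4HR .$$

The vector $v-\mu x$ does not depend on $w'$, and $\cos\varphi\ge1/2$. The first claim follows.

Let $d=3$. By (12), $W'$ lies within $CH$ of a great circle. In particular, the next hypothesis $v'\in W'$ is within $CH$ of a point $v_0$ on that circle. Apply (12) to the second mistake. It shows that the angle from $v'$ is constant, up to $CH$, on the resulting version space $W''\subseteq W'$.

Every point of $W''$ is thus within $CH$ of one of the two points of the circle at this angle from $v_0$. Since $W''$ is connected, its diameter is at most $CH$. ∎

**Theorem 4.1.** $M^{\rm mar}(n)\le\log_\sigma\ln n+O(1)$.

*Proof.* A margin-ordered learner can obtain the label of any point $x$ within one phase, by choosing $v=x$. It can therefore label the set $I$ of Lemma 2.2 at expected cost $O(1)$. From then on it chooses $v$ in the version space.

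Let a *stage* consist of one phase if $d\ge4$, and of two phases if $d=3$. Put $\lambda=d/(d-1)$ in the first case and $\lambda=3$ in the second. Define $L_j$ and $J$ by Lemma 2.1 with $L_0=\ln(n/2)/\omega$ and $B=1$.

Initially the diameter is at most $e^{\omega L_0}/n=1/2$. Suppose that the conclusion of Lemma 4.1 holds at $L_j$. By Lemma 4.2 and the identity $(1+\omega)/2=\omega(d-1)/d$, stage $j$ improves the bound $e^{\omega L_j}/n$ on the diameter to $e^{\omega L_{j+1}}/n$. In both cases the $J$ stages cost at most $\log_\sigma\ln n+O(1)$ mistakes.

Let $j$ be the first index below $J$ at which Lemma 4.1 fails, or $j=J$ if there is none. From stage $j$ on, every hypothesis used is within $e^{\omega L_j}/n$ of $w$. By Lemma 2.2(b), the expected additional cost is at most

$$Ce^{\omega L_J}+C\sum_{j<J}e^{\omega L_j-L_j^2/2}=O(1).\qquad∎$$

### 4.2 No choice of hypothesis does better

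We finally show that the rate $\sigma$ cannot be improved by any rule for selecting $v$, consistent or not. We return to the random target of Section 3.2, now with the shape

$$\gamma_i=\min\{\omega,\ \sigma^{m-i+1}\}.$$

We have $\sigma^m\ge\omega$: there is equality for $d=3$, and $(1+1/m)^m\ge2\ge\omega$ for $d\ge4$. Thus $a_1=R$. We also have $\gamma_m=\sigma$, $\gamma_{k-1}/\sigma\le\gamma_k$ and $\omega/\sigma\le(1+\omega)/2$. It follows that

$$a_{k-1}(L/\sigma)\le\min\{a_k(L),\sqrt{hR}\}\quad(2\le k\le m),\qquad a_m(L/\sigma)=h. \tag{13}$$

**Lemma 4.3.** *For this shape, every margin-ordered learner satisfies (9) with $\lambda=\sigma$ and $B=d+3$, for all $j$ and all large $L$ with $R\le1/2$.*

*Proof.* Suppose that $K=K_j$ is $L$-wide, and let $Q^0$ be the corresponding box translated to the origin. Write the hypothesis of the next phase as $v=(\cos\varphi)w+S\nu$, where $S=\sin\varphi\ge0$ and $\nu\perp w$ is a unit vector. After discarding probability $C\varepsilon$, we may assume that

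1. the conclusion of Lemma 4.1 holds;
2. $\theta+\varepsilon Q^0\subseteq K$;
3. $S\ge\varepsilon R$.

The second statement follows from (3). For the third, recall that the sine of the angle is a metric on lines. For the lines through $(\theta,1)$ and $(\theta',1)$, with $\theta,\theta'\in\Omega$, it is at least $\|\theta-\theta'\|/d$. So the targets with $S<\varepsilon R$ form a set of diameter at most $2d\varepsilon R$. The width of $K$ along the first axis of the box is at least $2R$. By convexity, every section orthogonal to this axis has area at most $m\operatorname{vol}K/(2R)$. These targets therefore occupy a fraction at most $dm\varepsilon$ of $K$.

Let $x_0$ be the point that Lemma 4.1 gives for $(w,\nu)$. By (2), its hyperplane is within $CH<\varepsilon a_m$ of $\theta$. It thus crosses the interior of $K$, so $x_0$ is unlabeled at the start of the phase. By (11), $v\cdot x_0>0$, so $v$ misclassifies it.

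Every point $x$ queried in the phase consequently has $|v\cdot x|\ge v\cdot x_0$. Since $|v\cdot x|\le\Lambda+S|\nu\cdot x|$, (11) yields

$$1-|\nu\cdot x|\ \le\ \frac H{2R}+\frac{H+\Lambda}{\varepsilon R}\ \le\ \frac{2(h+\Lambda)}{\varepsilon^2R}.$$

Choose orthonormal vectors $f_k\in V_k$, $2\le k\le m$, with $(f_k,0)\perp\nu$. Then $(x'\cdot f_k)^2\le2(1-|\nu\cdot x|)$. Hence every queried hyperplane satisfies

$$|\xi\cdot f_k|\le\frac{C_1}\varepsilon\sqrt{\frac{h+\Lambda}R} \tag{14}$$

for a constant $C_1\ge1$. This uses (2) when $\Lambda\le1$, and is trivial otherwise.

Put $\Delta=\varepsilon^{d-1}h$ and $\beta_k=(2C_1/\varepsilon)\sqrt{h/R}$. By (10), $n\Delta\prod_k\beta_k\le C\varepsilon$. By Lemma 3.4 and (14), except with probability $\varepsilon$, at most $L$ queried hyperplanes are within $\Delta$ of $\theta$. By Lemma 3.5, except with further probability $CL\varepsilon$, all queried hyperplanes have $\Lambda\ge\varepsilon^dh$. In that case (14) gives

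$$\sqrt{hR}\,|\xi\cdot f_k|\le\frac{C_1}\varepsilon(h+\Lambda)\le\varepsilon^{-d-2}\Lambda .$$

Complete the basis by a vector $f_1$, and consider the points

$$\theta\pm\varepsilon^{d+2}\min\{a_k,\sqrt{hR}\}\,f_k\quad(2\le k\le m),\qquad\theta\pm\varepsilon^{d+2}hf_1 .$$

No queried hyperplane strictly separates them from $\theta$. They also lie in $\theta+\varepsilon Q^0\subseteq K$, since $f_k\in V_k$ for $k\ge2$ and $h\le a_m$. Hence they belong to $K_{j+1}$. By (13), their convex hull contains a box of level $L/\sigma-(d+3)\sqrt L$. The total discarded probability is at most $CL\varepsilon\le\sqrt\varepsilon$. ∎

**Theorem 4.2.** *For every $d\ge3$,*

$$M^{\rm mar}(n)=\frac{\ln\ln n}{\ln\sigma_d}+O(1).$$

*Proof.* The lower bound follows from Lemmas 4.3 and 3.7. The upper bound is Theorem 4.1. ∎

**Corollary 4.1.** *For every $d\ge3$,*

$$\lim_{n\to\infty}\frac{M^{\rm mar}(n)}{M^*(n)}=\frac{\ln\rho_d}{\ln\sigma_d}>1 .$$

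*The limit equals $2$ when $d=3$.*

*Proof.* For $d\ge4$, Lemma 3.1 gives $\rho_d>\sigma_d$. For $d=3$, $\rho_3=3=\sigma_3^2$. ∎

## 5 Summary and Discussion

We determined the cost of self-directed learning of halfspaces on random pools, up to an additive constant, in every fixed dimension $d\ge3$. The leading coefficient depends only on the dimension, and not on the density of the data. We did the same for learners that always predict the point of largest margin, and found that they are never asymptotically optimal. Their loss comes from the score used for sorting. No rule for updating the hypothesis removes it, whereas a quadratic score built from the widths of the version space does.

The results have two limitations. First, the additive constants depend on $d$, so the theorems do not describe regimes in which $d$ grows with $n$. Second, the upper bounds assume that the target is fixed before the pool is drawn. The lower bounds also apply when the target is chosen after seeing the pool, but we have not determined the optimal coefficient in that model.

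## Appendix A. The Coefficient in High Dimension

Here we verify the last column of the table in Section 1. The implicit constants in this appendix are absolute.

Write $\rho_d=1+t$. By Lemma 3.1, $t=\Theta(1/d)$. For $d\ge5$, the recursion (4) has the fixed point $\gamma_\infty=(1+t)/(1-t)$, and

$$\gamma_{m-j}=\gamma_\infty-(\gamma_\infty-\rho_d)(\rho_d/2)^j .$$

Summing over $0\le j\le d-3$ gives

$$d=(d-2)(1+2t+2t^2)-2t+O(d^{-2}).$$

This first implies $(d-2)t=1+O(1/d)$. Substituting into the quadratic term gives $(d-2)t=1+O(d^{-2})$. Since $1/\ln(1+t)=1/t+1/2+O(t)$, we obtain

$$\frac1{\ln\rho_d}=d-\frac32+O(1/d).$$

The same expansion of the logarithm gives $1/\ln\sigma_d=d-\frac12+O(1/d)$.
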